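# The Dimension of Categorical Concepts in Tree Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Choe, Jiang and Veitch describe categorical concepts in the softmax layer of a language model as polytopes, built from one exact vector per attribute. That hypothesis limits a $d$-dimensional layer to $d+1$ mutually exclusive attributes. We determine how much is gained by requiring only the steering behavior that the polytopes supply: each value of a concept can be promoted against the other values without changing subordinate concepts, with no condition on tokens outside the concept. For every tree hierarchy, we give min–max formulas for the least dimension in which this is possible for all concepts with at most $k$ values, both exactly and with sufficiently small leakage. For the complete binary tree of height $h$, the exact dimension is $\sum_{j=1}^{k-1}\binom hj$, against $2^h-1$ for attribute vectors, and simplices in orthogonal subspaces still appear. For every leakage in $(0,1/2)$, the worst case over all trees is exactly $2^{k-1}-1$, whereas a flat vocabulary needs at most $k-1$. At constant leakage, the worst-case trees necessarily have size doubly exponential in $k$.

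## 1 Introduction

A theory of how language models represent concepts should say how many concepts can fit. Park et al. (2025) give a precise theory for the softmax layer. They call a direction a linear representation of a concept if it changes that concept and leaves off-target concepts alone. In particular, steering from `plant` to `animal` must not change the odds of `mammal` against `bird`. Assuming that each binary feature, such as `is_animal`, has a representation of this kind, they assign a vector to each attribute. Categorical concepts become polytopes, and hierarchy becomes orthogonality.

However, the assumption is expensive. It puts the indicator of every attribute in the span of the logits, so a layer of dimension $d$ holds at most $d+1$ mutually exclusive attributes. This leaves open whether the cost belongs to categorical concepts themselves or only to their construction from features. Suppose that we want to steer among any $k$ disjoint attributes of a taxonomy, such as {`dog`, `bird`, `plant`}, without disturbing the distinctions inside them. How many dimensions does that take?

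We answer this question for tree hierarchies. Throughout, steering a concept is required to behave well on the tokens of that concept, and is unconstrained elsewhere.

1. We find the least dimension for exact steering, for every tree and every $k$ (Theorem 4). For binary contrasts it is the height of the tree. In contrast, any scheme that obtains exact contrasts as differences of attribute vectors needs one dimension per internal node (Proposition 3). The smaller representations still give simplices in orthogonal subspaces (Proposition 6).

2. We find the least dimension when a sufficiently small leakage is allowed, again for every tree and every $k$ (Theorem 7). It never exceeds $2^{k-1}-1$, regardless of the size and height of the tree.

3. We show that this bound cannot be improved by allowing more leakage. For every leakage below the trivial value $1/2$, some tree of height $k$ and very large branching needs $2^{k-1}-1$ dimensions (Theorem 8).

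The lower bounds assume nothing about inner products, orthogonality or norms. Table 1 shows the results for two families of trees.

| Requirement | Flat tree, $n$ tokens | Complete binary tree, height $h$ |
|---|---|---|
| Exact binary features | $n-1$ | $2^h-1$ |
| Exact contrasts as vector differences | $1$ | $2^h-1$ |
| At most $k$ values, exact | $k-1$ | $\sum_{j=1}^{k-1}\binom hj$ |
| At most $k$ values, leakage $0<\varepsilon<2^{1-k}$ | $k-1$ | $2^{k-1}-1$ |

*Table 1: The least unembedding dimension, for $2\le k\le\min(n,h+1)$.*

## 2 Preliminaries

### 2.1 Softmax Models

Let $Y$ be a vocabulary of $n$ tokens. An unembedding is a map $g:Y\to\mathbb R^d$, and a context embedding $\ell\in\mathbb R^d$ gives the distribution $\mathbb P(y\mid\ell)\propto\exp(\ell^\top g(y))$. A common shift of the logits has no effect, so the available changes of logits form the space

$$V(g)=\{\,y\mapsto v^\top g(y)+c \;:\; v\in\mathbb R^d,\ c\in\mathbb R\,\}\subseteq\mathbb R^Y .$$

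We have $\dim V(g)\le d+1$. Conversely, any subspace $V$ containing the constants equals $V(g)$ for an unembedding of dimension $\dim V-1$: extend the constant function to a basis, and use the other basis functions as coordinates.

### 2.2 Hierarchies

A *hierarchy* $T$ is a finite rooted tree whose leaves are the tokens and whose internal nodes have at least two children. Nodes are attributes, and we identify each node with the set of tokens below it. The height is the largest number of edges from the root to a leaf. A tree of height one is *flat*.

Using single tokens as the finest attributes loses no generality. If these attributes contain several tokens, we can keep one from each for a lower bound and give them a common unembedding for an upper bound.

### 2.3 Vector Representations

Park et al. (2025, Theorem 4) show that a linear representation of the feature `is_w` has one constant projection on the tokens of $w$ and a smaller constant projection on all other tokens. In our notation, $\mathbf 1_w\in V(g)$. They use the gap to define a vector $\bar\ell_w$. Their Corollary 6 states that $\bar\ell_{w'}-\bar\ell_w$ represents the contrast $w\Rightarrow w'$, and they represent a categorical concept by the convex hull of the vectors of its values.

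## 3 Categorical Concepts and Their Dimension

**Steering a Categorical Concept.** A *concept* in $T$ is a set $W=\{w_1,\dots,w_j\}$ of pairwise disjoint nodes, called its values. Probabilities of values are conditional on the output lying in $\bigcup W$. A concept $Z$ is *subordinate* to $W$ if all its values lie in a single value of $W$.

For $j\ge2$, we want a direction $v_i$ that raises the probability of $w_i$ while preserving the relative probabilities of tokens within $w_i$, and of tokens within the union of the other values. Adding $\alpha v_i$ to any context changes the log-odds of $y$ against $y'$ by $\alpha v_i^\top(g(y)-g(y'))$. So the requirement says that $v_i^\top g$ is constant on $w_i$ and equal to a smaller constant on the other values. We normalize the two constants to $1$ and $0$, and allow an error.

**Definition 1.** A subspace $V\subseteq\mathbb R^Y$ *represents $W$ with leakage $\varepsilon$* if for every $w\in W$ there is $f\in V$ such that

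$$|f-1|\le\varepsilon\ \text{ on } w,\qquad |f|\le\varepsilon\ \text{ on every other value of } W .$$

The representation is *exact* if $\varepsilon=0$. We call $V$ *$(k,\varepsilon)$-rich* if it represents every concept in $T$ with at most $k$ values with leakage $\varepsilon$. We write $d_k^\varepsilon(T)$ for the least $d$ such that $V(g)$ is $(k,\varepsilon)$-rich for some $g:Y\to\mathbb R^d$.

For two values and $\varepsilon=0$, this is Definition 3 of Park et al. (2025), with the subordinate concepts as the off-target concepts. Their definition also protects causally separable concepts, which can only make lower bounds larger. Our constructions accommodate an independent factor $u$, such as capitalization, through the unembedding $g(y)\oplus g'(u)$. The softmax then factorizes, and steering in the first summand does not affect $u$.

**Triangular and Diagonal Families.** The dimension will be determined by two combinatorial quantities. Say that a token $y$ is *cut off* from a set $B$ by $r$ nodes if $B$ lies in a union of at most $r$ nodes, none of which contains $y$. By keeping only the maximal nodes, we may take them to be disjoint.

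**Definition 2.** A sequence of tokens is *$k$-triangular* if each token is cut off from its predecessors by $k-1$ nodes. A set of tokens is *$k$-diagonal* if each token is cut off from all the others by $k-1$ nodes. The largest sizes are denoted $\operatorname{tri}_k(T)$ and $\operatorname{diag}_k(T)$.

## 4 Optimal Representations

All proofs are in Appendix A.

### 4.1 The Cost of Attribute Vectors

We first measure the cost of building concepts from one vector per attribute.

**Proposition 3 (Attribute Vectors Are Expensive).** *Let $T$ have $n$ tokens, and let $g:Y\to\mathbb R^d$.*

*(a) If $\mathbf 1_w\in V(g)$ for every node $w$, then $d\ge n-1$. If every $\mathbf 1_w$ is within $\varepsilon<1/2$ of $V(g)$, uniformly on $Y$, then $d\ge\log n/\log\big(1+\tfrac4{1-2\varepsilon}\big)$.*

*(b) Suppose that there are vectors $\bar\ell_w$ such that, for all disjoint nodes $w,w'$, the function $(\bar\ell_{w'}-\bar\ell_w)^\top g$ is constant on $w$ and equal to a larger constant on $w'$. Then $d$ is at least the number of internal nodes of $T$. This bound is attained for every $T$.*

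Part (a) is a standard rank and packing argument. Part (b) shows that no weaker hypothesis yields exact contrasts as vector differences at a lower cost on binary trees: that conclusion alone forces $d\ge n-1$.

### 4.2 Exact Representations

We now let each concept have its own steering directions.

**Theorem 4 (Dimension of Exact Representations).** *For every hierarchy $T$ and every $k\ge1$,*

$$d_k^0(T)=\operatorname{tri}_k(T)-1 .$$

*If the root has subtrees $T_1,\dots,T_b$, then*

$$\operatorname{tri}_k(T)=\max_{\sigma}\sum_{j=1}^b\operatorname{tri}_{k-j+1}(T_{\sigma(j)}),\tag{1}$$

*where $\sigma$ ranges over permutations and $\operatorname{tri}_m=0$ for $m\le0$. Further, there is a single unembedding whose first $d_k^0(T)$ coordinates attain the optimum for every $k$ at once.*

The lower bound comes from a triangular matrix. The main work is the construction, because subtrees of different shapes must share coordinates without wasting any. We encode functions on each subtree as polynomials, so that the assignment problem (1) appears as a bound on the degree of a determinant.

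**Corollary 5 (Exact Dimension Is Polynomial in the Height).** *If $T$ has height $h$, then $d_2^0(T)=h$ and $d_k^0(T)\le\binom{h+k-1}{k-1}-1$. Equality holds for the complete $b$-ary tree when $b\ge k$. For the complete binary tree, $d_k^0(T)=\sum_{j=1}^{k-1}\binom hj$.*

Thus $d$ dimensions can hold all contrasts of a binary taxonomy with $2^d$ tokens, while attribute vectors allow $d+1$ tokens. The next result shows that the saving is compatible with simplices and hierarchical orthogonality. For $B\subseteq Y$, let $U(B)=\operatorname{span}\{g(y)-g(y'):y,y'\in B\}$. Let $S_W$ be the orthogonal complement of $\sum_{w\in W}U(w)$ in $U(\bigcup W)$.

**Proposition 6 (Simplices in Orthogonal Subspaces).** *Suppose that $V(g)$ represents $W=\{w_1,\dots,w_j\}$ exactly. Then the steering directions of $W$ can be chosen in $S_W$. Orthogonal projection onto $S_W$ sends the unembeddings of each value to a single point, and these points form a $(j-1)$-simplex. If $Z$ is subordinate to $W$, then $S_Z\perp S_W$.*

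The hypothesis is invariant under invertible affine maps of $g$, so the conclusion also holds after whitening. The difference from Park et al. (2025) is that the vertex of an attribute now depends on the concept in which it appears.

### 4.3 Representations with Leakage

Trained models are not exact. Allowing a small error replaces triangular families by diagonal ones.

**Theorem 7 (Dimension with Small Leakage).** *For every hierarchy $T$, every $k\ge1$ and every $\varepsilon>0$,*

$$d_k^\varepsilon(T)\le\operatorname{diag}_k(T)-1\le2^{k-1}-1 .$$

*The first inequality is an equality when $\varepsilon<1/\operatorname{diag}_k(T)$. If the root has subtrees $T_1,\dots,T_b$, then*

$$\operatorname{diag}_k(T)=\max_{\substack{C\subseteq\{1,\dots,b\}\\1\le|C|\le k}}\ \sum_{i\in C}\operatorname{diag}_{k-|C|+1}(T_i).\tag{2}$$

A dimension depending only on $k$ therefore serves every taxonomy, at any positive leakage. By Proposition 3(a), binary features admit no such bound.

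The equality in Theorem 7 can require leakage exponentially small in $k$. One might expect a constant leakage to bring the dimension down to a polynomial in $k$, since an identity matrix of order $2^{k-1}$ has constant-error approximations of rank $O(k)$. This expectation fails. Let $H_{k,b}$ be the complete binary tree of height $k-2$, with each leaf replaced by a complete $b$-ary tree of height two.

**Theorem 8 (Constant Leakage Does Not Help in the Worst Case).** *Let $0\le\varepsilon<1/2$ and $k\ge2$. If $D$ and $b$ are integers with*

$$1\le D\le2^{k-1}-1,\qquad b\ge\Big(\frac{9D}{1-2\varepsilon}\Big)^{D+2},$$

*then $d_k^\varepsilon(H_{k,b})\ge D$. Consequently, for every $0<\varepsilon<1/2$,*

$$\max_T\ d_k^\varepsilon(T)=2^{k-1}-1 .$$

The range of $\varepsilon$ in the last statement cannot be extended. At $\varepsilon=0$ the dimension is unbounded by Corollary 5, and at $\varepsilon=1/2$ a constant function suffices. The proof amplifies accuracy. Among very many tokens, weak steering forces the existence of a few that can be steered almost perfectly, and these must be linearly independent.

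Finally, Definition 1 concerns conditional probabilities, and one may also want the model to place its mass on the concept. This too is possible in a dimension independent of the tree.

**Proposition 9 (Concentrating on a Concept).** *For every $T$, $k\ge1$ and $0<\theta<1$, there is an unembedding of dimension at most $4^k$ with the following property. For every concept $W$ with at most $k$ values and every distribution $\pi$ on $W$, some context has an output distribution within total variation $\theta$ of $\sum_{w\in W}\pi(w)\operatorname{Unif}(w)$.*

## 5 Examples

**Shape Matters.** For the complete $b$-ary tree of height two with $b\ge k$, recursions (1) and (2) give dimension $k(k+1)/2-1$ exactly, and $\lfloor(k+1)^2/4\rfloor-1$ with small leakage. For a binary tree that splits off one token at each level, exact contrasts already need $n-1$ dimensions, while small leakage needs only $\min(n,k)-1$.

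**A Layer of Dimension 2048.** This is the dimension of the Gemma-2B model studied by Park et al. (2025). Exact attribute vectors allow at most 2049 mutually exclusive attributes. That is enough for the concepts in their experiments, but is less than one percent of the vocabulary.

Consider a complete binary taxonomy on $2^{18}$ tokens, about the size of that vocabulary. Its exact contrasts need 18 dimensions. Its concepts with at most four values need 987, and those with at most five need 4047. With any positive leakage, concepts with at most twelve values fit in 2047 dimensions. Thirteen values need 4095 when $0<\varepsilon<2^{-12}$.

**The Size of the Hard Trees.** For fixed $\varepsilon$, the extremal trees of Theorem 8 have size doubly exponential in $k$. This is unavoidable, because $d_k^\varepsilon(T)=O(\varepsilon^{-2}\log^3n)$ for all $k$, by a standard approximate-rank argument (see Alon et al., 2013).

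To see this, order the tokens so that nodes are intervals. Each interval is a disjoint union of $O(\log n)$ dyadic intervals, and each token lies in $O(\log n)$ dyadic intervals. Hence $\mathbf 1_w(y)$ is an inner product of two vectors of squared norm $O(\log n)$. The Johnson–Lindenstrauss lemma with distortion of order $\varepsilon/\log n$ gives the bound. Theorem 8 thus rules out a better guarantee that is uniform over trees. It does not give large bounds at present vocabulary sizes.

## 6 Discussion and Related Work

Attribute vectors, exact steering and approximate steering have different costs. On a complete binary tree with $k\ge2$ fixed, the first is exponential in the height, the second is polynomial, and the third is bounded. What remains in the last case is the cost of protecting subordinate concepts, which raises the worst-case dimension from $k-1$ to $2^{k-1}-1$.

**Related Work.** Our definitions build on Park et al. (2024; 2025). The closest dimension bound we know is due to Nguyen et al. (2026). They show that hierarchical orthogonality, with siblings arranged in regular simplices, requires $d\ge h+b-1$ for height $h$ and branching $b$. We assume no geometry and allow the values of a concept to come from anywhere in the tree. Golechha et al. (2025) observe empirically that orthogonality also appears for unrelated concepts.

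Other work studies different requirements. Quigley (2026) relates exact readout of predicates to the rank of their truth matrix, which is the principle behind the first part of Proposition 3(a). The second part is the familiar logarithmic rank bound for perturbed identity matrices (Alon, 2009). Gokhale et al. (2026) show that dimension three suffices to encode ancestry in a tree by the signs of inner products, which leaves subordinate concepts unconstrained. Garg et al. (2026) give nearly matching bounds for linearly reading all features of a sparse input, without hierarchical structure.

For flat trees, our question is the finite case of $k$-regular embedding (Borsuk, 1957), and the moment curve solves it. The related notion of neighborliness is used to study softmax layers by Zucchet et al. (2026). To our knowledge, Theorems 4, 7 and 8 are new.

Several ingredients are classical. The triangular and diagonal rank criteria are standard (Babai and Frankl, 1992). The count for complete trees in Corollary 5 is that of Reed–Muller codes. The spaces in the proof of Theorem 4 are polynomial models in the sense of Fuhrmann (1976). The degeneration in the proof of Theorem 7 follows the idea of border rank (Bini, 1980).

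**Implications and Future Work.** A model can support exact steering of every contrast in a taxonomy while lacking vectors for most of its attributes. A failed search for an `is_w` direction is therefore weak evidence against linear structure for contrasts involving $w$.

Our results concern what a softmax layer can express, and make no claim about what training finds. The approximate constructions use widely separated scales, and their steering directions may have large effects outside the concept. It is open how the dimension changes when those effects are bounded. Hierarchies with multiple inheritance are also open, as is the exact dimension of a given tree at constant leakage.

## A Proofs

We use the usual volume bound: in a normed space of dimension at most $D$, a ball of radius $R$ contains at most $(1+2R/\rho)^D$ points at mutual distance at least $\rho$. When the root has subtrees $T_1,\dots,T_b$, we write $Y_i$ for the tokens of $T_i$ and $n_i=|Y_i|$. A concept with one value is represented by the constant function, so richness needs checking only for concepts with at least two values. Each value of such a concept lies in some $Y_i$.

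### A.1 Proof of Proposition 3

(a) The indicators of the leaves span $\mathbb R^Y$, which gives $d+1\ge n$. In the approximate case, let $v_y$ be the linear part of an approximation to $\mathbf 1_{\{y\}}$, and consider the seminorm $\|x\|=\max_y|v_y^\top x|$. Distinct tokens satisfy $1-2\varepsilon\le\|g(y)-g(y')\|\le2$. The volume bound, in the quotient by the null space of the seminorm, gives $n\le(1+4/(1-2\varepsilon))^d$.

(b) For each internal node $u$, choose distinct children $u_0,u_1$ and tokens $y_0\in u_0$, $y_1\in u_1$. Put $v_u=\bar\ell_{u_1}-\bar\ell_{u_0}$ and $x_u=g(y_1)-g(y_0)$. Then $v_u^\top x_u>0$.

Let $z$ be an internal node that does not contain $u$. If $z$ lies in $u_0$ or $u_1$, then $v_u^\top g$ is constant on $z$ by hypothesis. Otherwise $z$ is disjoint from both, and the same conclusion follows from

$$v_u=(\bar\ell_{u_1}-\bar\ell_z)-(\bar\ell_{u_0}-\bar\ell_z).$$

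In both cases $v_u^\top x_z=0$. With the nodes ordered by depth, the matrix $(v_u^\top x_z)$ is triangular with positive diagonal. Its rank is at most $d$, which proves the bound.

For attainment, use one coordinate per internal node. Let coordinate $u$ of $\bar\ell_w$ be $i$ if $w$ lies in the $i$-th child of $u$, and $0$ if $u$ is not a proper ancestor of $w$. Put $g(y)=\bar\ell_{\{y\}}$.

For disjoint $w,w'$, the vector $v=\bar\ell_{w'}-\bar\ell_w$ is nonzero and is supported on proper ancestors of $w$ or $w'$. For $y\in w$, the vector $g(y)-\bar\ell_w$ is supported on nodes contained in $w$. So $v^\top g=v^\top\bar\ell_w$ on $w$, and likewise $v^\top g=v^\top\bar\ell_{w'}$ on $w'$. The gap is $\|v\|_2^2>0$. ∎

### A.2 Proof of Theorem 4

Define $N_T(k)$ by recursion (1), with $N_T(k)=0$ for $k\le0$, and $N_T(k)=1$ for a single leaf and $k\ge1$. Write $N_i=N_{T_i}$.

**Lower bound.** Fix a permutation $\sigma$. Concatenate, for $j=1,\dots,\min(b,k)$, a $(k-j+1)$-triangular sequence of $T_{\sigma(j)}$. A token in the $j$-th block is cut off from its predecessors by $k-j$ nodes of its own subtree together with the $j-1$ earlier subtrees. By induction, $N_T(k)\le\operatorname{tri}_k(T)$.

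Let $V$ be $(k,0)$-rich and let $y_1,\dots,y_N$ be $k$-triangular. The token $y_s$ and the nodes that cut it off form a concept with at most $k$ values. So there is $f_s\in V$ with $f_s(y_s)=1$ and $f_s(y_t)=0$ for $t<s$. These functions are linearly independent. Therefore

$$N_T(k)\le\operatorname{tri}_k(T)\le\dim V.\tag{3}$$

It remains to construct a chain $V_1\subseteq V_2\subseteq\cdots$ in $\mathbb R^Y$ such that $V_1$ is the space of constants, $V_k$ is $(k,0)$-rich, and $\dim V_k\le N_T(k)$. Equality then holds in (3) for $V_k$, and a basis adapted to the chain gives the single unembedding in the theorem. We use induction on the tree. The case of a leaf is immediate.

**Construction.** By induction, the chain of $T_i$ has dimensions exactly $N_i(m)$. In particular, $N_i$ is nondecreasing, $N_i(1)=1$ and $N_i(m)\le n_i$. Choose a basis of $\mathbb R^{Y_i}$ that is adapted to the chain and begins with the constant function $1$. Identify this basis with $1,x,\dots,x^{n_i-1}$. The $m$-th space of the chain becomes the space of polynomials of degree less than $N_i(m)$, and $\mathbb R^Y$ becomes a subspace of $\mathbb R[x]^b$.

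For a rational function, let $\deg(p/q)=\deg p-\deg q$, with $\deg0=-\infty$. Let $P$ be the real vector space of rational functions of negative degree. It is closed under multiplication by functions of degree at most $0$. Every rational function is uniquely the sum of a polynomial, its *polynomial part*, and an element of $P$.

Set $c_{i,1}=1$, and choose real numbers $c_{i,m}$ for $1\le i\le b$ and $m\ge2$ that are algebraically independent over $\mathbb Q$. Define

$$\varphi_m=\big(c_{i,m}x^{N_i(m)}\big)_{i=1}^b,\qquad L_k=P^b+\sum_{m=1}^kP\varphi_m,\qquad V_k=L_k\cap\mathbb R[x]^b .$$

Since $P^b\subseteq L_k$, the space $V_k$ consists of the polynomial parts of the elements of $L_k$. Their $i$-th entries have degree less than $N_i(k)\le n_i$, so $V_k\subseteq\mathbb R^Y$. The spaces are nested. Since $\varphi_1=(x,\dots,x)$, the space $V_1$ is spanned by $(1,\dots,1)$, the constant function.

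**Dimension.** Among the $b$ standard unit vectors and $\varphi_1,\dots,\varphi_k$, choose $b$ columns whose determinant has the largest degree. Call the resulting polynomial matrix $\Phi$. It is nonsingular, because the identity matrix is a candidate. By Cramer's rule and maximality, each of the $b+k$ columns equals $\Phi z$ for a vector $z$ with entries of degree at most $0$. Hence $L_k\subseteq\Phi P^b$.

The natural map $V_k\to\mathbb R[x]^b/\Phi\,\mathbb R[x]^b$ is injective. Indeed, if $\Phi a=\Phi q$ with $a\in P^b$ and $q\in\mathbb R[x]^b$, then $a=q$, so both vanish. By the Smith normal form, the quotient has real dimension $\deg\det\Phi$.

Each nonzero term in the expansion of $\det\Phi$ has degree $N_{i_1}(m_1)+\dots+N_{i_r}(m_r)$, for distinct rows $i_1,\dots,i_r$ and some $k\ge m_1>\dots>m_r\ge1$. We have $m_j\le k-j+1$, and the functions $N_i$ are nonnegative and nondecreasing. So this degree is at most $N_T(k)$. Thus $\dim V_k\le N_T(k)$.

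**Richness.** Let $W$ have between two and $k$ values, and let $w\in W$ lie in $Y_i$. Let $S$ be the set of indices $s\ne i$ such that $Y_s$ contains a value of $W$, and put $j=|S|$. Then $Y_i$ contains at most $k-j$ values, and $k-j\ge1$. By induction, there is a polynomial $p$ with $\deg p<N_i(k-j)$ whose associated function on $Y_i$ is $1$ on $w$ and $0$ on the other values in $Y_i$. It suffices to find an element of $V_k$ with entry $p$ in position $i$ and entries $0$ on $S$.

Let $K$ be the field generated over $\mathbb Q$ by the numbers $c_{s,m}$ with $s\in S$. The $j+1$ vectors $\varphi_{k-j},\dots,\varphi_k$, restricted to the $j$ positions in $S$, are linearly dependent over $K(x)$. Take a nontrivial dependence and divide it by a coefficient of largest degree. This gives

$$u=\sum_{m=k-j}^ka_m\varphi_m,\qquad a_m\in K(x),\qquad\max_m\deg a_m=0,\qquad u_s=0\ \text{ for } s\in S .$$

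The leading coefficients of the nonzero $a_m$ lie in $K$, while the numbers $c_{i,m}$, $m\ge1$, are linearly independent over $K$. So the terms of highest degree in $u_i=\sum_ma_mc_{i,m}x^{N_i(m)}$ cannot cancel. It follows that

$$\deg u_i=\max_m\big(\deg a_m+N_i(m)\big)\ge N_i(k-j)>\deg p .$$

Therefore $p/u_i\in P$, and $(p/u_i)u\in L_k$. The polynomial part of this vector lies in $V_k$, has entry $p$ in position $i$, and vanishes on $S$. ∎

### A.3 Proof of Corollary 5

For $k=2$, recursion (1) reads $\operatorname{tri}_2(T)=1+\max_i\operatorname{tri}_2(T_i)$, so $\operatorname{tri}_2(T)=h+1$.

In general, label the edges from each node to its children by $0,1,2,\dots$ in some order. Unrolling (1) shows that $\operatorname{tri}_k(T)$ is the maximum, over labelings, of the number of tokens whose path from the root has label sum at most $k-1$. Padded with zeros to length $h$, the label sequences of distinct tokens are distinct. There are $\binom{h+k-1}{k-1}$ nonnegative integer sequences of length $h$ with sum at most $k-1$. All of them occur in the complete $b$-ary tree when $b\ge k$. In the complete binary tree, exactly those with entries in $\{0,1\}$ occur. ∎

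### A.4 Proof of Proposition 6

Let $v_i$ be the linear part of an exact steering function for $w_i$. It is orthogonal to every $U(w)$ with $w\in W$. Its projection onto $U(\bigcup W)$ therefore lies in $S_W$, and it produces the same logit differences on $\bigcup W$. So we may take $v_i\in S_W$.

Since $U(w_r)\perp S_W$, all unembeddings of $w_r$ project to one point $p_r$. For suitable constants $c_i$, the number $v_i^\top p_r+c_i$ is $1$ if $r=i$ and $0$ otherwise. Hence the points $p_r$ are affinely independent. Finally, if $\bigcup Z\subseteq w_r$, then $S_Z\subseteq U(\bigcup Z)\subseteq U(w_r)$, which is orthogonal to $S_W$. ∎

### A.5 Proof of Theorem 7

For $k\ge1$, define $M_T(k)$ by recursion (2), with value $1$ on a single leaf, and write $M_i=M_{T_i}$. By induction, $M_T$ is nondecreasing, $M_T(1)=1$, and $M_T(k)\le n$. Equality holds for $k\ge n$: take all subtrees in (2) and use $n-b+1\ge n_i$. Also $M_T(k)\le2^{k-1}$, because $j2^{k-j}\le2^{k-1}$ for all $j\ge1$.

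**Lower bound.** A union of $(k-|C|+1)$-diagonal sets, one in each $T_i$ with $i\in C$, is $k$-diagonal. Indeed, each token is cut off by $k-|C|$ nodes of its own subtree and the $|C|-1$ other subtrees. So $M_T(k)\le\operatorname{diag}_k(T)$.

Let $V$ be $(k,\varepsilon)$-rich and let $y_1,\dots,y_N$ be $k$-diagonal. There are $f_s\in V$ such that the matrix $(f_s(y_t))$ is entrywise within $\varepsilon$ of the identity. If $N\varepsilon<1$, it is strictly diagonally dominant and hence invertible. Thus

$$M_T(k)\le\operatorname{diag}_k(T)\le\dim V\qquad\text{when }\varepsilon<1/\operatorname{diag}_k(T).\tag{4}$$

We claim that for every $\varepsilon>0$ there is a basis $e_1=1,e_2,\dots,e_n$ of $\mathbb R^Y$ whose first $M_T(k)$ elements span a $(k,\varepsilon)$-rich space, for every $k$. Applying (4) with a small $\varepsilon$ then gives $M_T(k)=\operatorname{diag}_k(T)$, and the theorem follows. We prove the claim by induction on the tree, the case of a leaf being immediate.

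**Construction.** For each $T_i$, take such a basis $e_{i,1},\dots,e_{i,n_i}$ for leakage $\varepsilon/2$, and extend its functions by zero to $Y$. Give the index $\rho=(i,s)$ the grade

$$r(\rho)=\min\{m:s\le M_i(m)\}.$$

The grade is $1$ exactly when $s=1$. Let $A$ be an $n\times n$ matrix with rows indexed by the pairs $\rho$. Its first column is the indicator of grade $1$, and its other entries are algebraically independent over $\mathbb Q$.

A square submatrix of $A$ that includes the first column and a row of grade $1$ is invertible. Indeed, its first column is nonzero, so its determinant is a nonzero integer polynomial in the other entries. In particular, $A$ is invertible. For $0<\eta<1$, put

$$e_t=\sum_\rho\eta^{\,r(\rho)-1}A_{\rho,t}\,e_\rho,\qquad t=1,\dots,n .$$

This is a basis, and $e_1=\sum_ie_{i,1}=1$.

**Richness.** Fix $k\le n$, a concept $W$ with between two and $k$ values, and $w\in W$. Let $C$ index the subtrees that contain values of $W$, and put $m=k-|C|+1\ge1$. Each of these subtrees contains at most $m$ values. Let $R$ be the set of indices $(i,s)$ with $i\in C$ and grade at most $m$. Then

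$$|R|=\sum_{i\in C}M_i(m)\le M_T(k).$$

By induction, there is a function $f=\sum_{\rho\in R}\beta_\rho e_\rho$, supported on the subtree containing $w$, that satisfies Definition 1 for $w$ and $W$ with leakage $\varepsilon/2$. It does not depend on $\eta$. Solve the invertible system

$$\sum_{t=1}^{|R|}A_{\rho,t}\,a_t=\eta^{\,1-r(\rho)}\beta_\rho,\qquad\rho\in R .$$

As $\eta\to0$, the solution satisfies $a_t=O(\eta^{1-m})$. Consider $\tilde f=\sum_{t\le|R|}a_te_t$. Its coefficient on $e_\rho$ is $\beta_\rho$ for $\rho\in R$. Every other index $\rho$ belonging to a subtree in $C$ has grade at least $m+1$, so its coefficient is $O(\eta^{\,r(\rho)-m})=O(\eta)$.

Hence $\tilde f\to f$ uniformly on $\bigcup_{i\in C}Y_i$, and $\tilde f$ has leakage at most $\varepsilon$ for small $\eta$. There are finitely many triples $(k,W,w)$, so one $\eta$ works for all of them. For $k>n$, the space is all of $\mathbb R^Y$. ∎

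### A.6 Proof of Theorem 8

Put $\Delta=1-2\varepsilon\in(0,1]$. Suppose that $V(g)$ is $(k,\varepsilon)$-rich for $H_{k,b}$ and that $g$ has dimension at most $D-1$. Append a coordinate equal to $1$, and pad with zeros, to obtain nonzero vectors $x_y\in\mathbb R^D$. Every function in $V(g)$ has the form $y\mapsto\phi(x_y)$ for a linear functional $\phi$.

Call the $2^{k-2}$ nodes at depth $k-2$ *blocks*, and call their children *clusters*. A block has $b$ clusters of $b$ tokens each. We will select two tokens from each block.

**Step 1: a norm for each block.** Fix a block $G$. Its complement is a union of $k-2$ disjoint nodes. For $y\in G$ and a node $w\subseteq G$ not containing $y$, these nodes form a concept with $k$ values together with $\{y\}$ and $w$. So there is a functional $\phi_{y,w}$ with

$$\phi_{y,w}(x_y)\ge1-\varepsilon,\qquad|\phi_{y,w}(x_{y'})|\le\varepsilon\quad\text{for }y'\in w\cup(Y\setminus G).$$

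Choose a Euclidean ball about the origin on which all these finitely many functionals are at most $1/2$ in absolute value. Let $\|\cdot\|$ be the norm whose unit ball is the convex hull of that ball and the points $\pm x_{y'}$ with $y'\notin G$. Then $|\phi_{y,w}(z)|\le\|z\|/2$ for all $z$.

Suppose that $x_y=\sum_{y'\in w}a_{y'}x_{y'}+z$, with $\sum|a_{y'}|\le1+\theta$ and $\theta\ge0$. Applying $\phi_{y,w}$ gives $1-\varepsilon\le\varepsilon(1+\theta)+\|z\|/2$. Since $\varepsilon<1/2$,

$$\theta+\|z\|\ge2\Delta.\tag{5}$$

**Step 2: the block is not close to a line.** We claim that no line through the origin is within distance $2D$ of every $x_y$ with $y\in G$. Suppose otherwise, and write

$$x_y=s_yu+\kappa_y,\qquad s_y\in\mathbb R,\qquad\|\kappa_y\|\le2D .$$

A maximal $\Delta/2$-separated set partitions the ball of radius $2D$ into at most $(1+8D/\Delta)^D\le(9D/\Delta)^D$ cells of diameter at most $\Delta$. Color each token by the cell of $\kappa_y$ and by whether $s_y\ge0$. There are at most $Q=2(9D/\Delta)^D$ colors.

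Let $y\ne y'$ have the same color, with $|s_y|\le|s_{y'}|$. Write $s_y=\lambda s_{y'}$ with $\lambda\in[0,1]$, taking $\lambda=1$ if both vanish. Then

$$x_y=\lambda x_{y'}+(\kappa_y-\kappa_{y'})+(1-\lambda)\kappa_{y'} .$$

Applying (5) with $w=\{y'\}$ and $\theta=0$ gives $\Delta+2D(1-\lambda)\ge2\Delta$, so $\lambda\le1-\Delta/(2D)$. Thus the numbers $|s_y|$ within a color are distinct, and each is at least $1+\Delta/(2D)$ times the preceding one.

In each cluster, choose a most frequent color. It occurs at least $b/Q\ge40D/\Delta^2$ times. Since $b>Q$, two clusters $w,w'$ choose the same color. Consider only their tokens of this color. Replacing $u$ by $-u$ if needed, we may assume that all of these have $s_y\ge0$.

Let $y$ have the smallest $s_y$ among them, and name the clusters so that $y\in w'$. Among the $m\ge40D/\Delta^2$ such tokens in $w$, let $y_1$ and $y_2$ have the smallest and largest coefficients. Then $0\le s_y<s_{y_1}<s_{y_2}$, and Bernoulli's inequality gives $s_{y_2}\ge\big(1+(m-1)\Delta/(2D)\big)s_{y_1}$. Hence

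$$0<t:=\frac{s_{y_1}-s_y}{s_{y_2}-s_{y_1}}\le\frac{2D}{(m-1)\Delta}<\frac\Delta3 .$$

Since $s_y=(1+t)s_{y_1}-ts_{y_2}$, we have

$$x_y=(1+t)x_{y_1}-tx_{y_2}+z,\qquad z=(\kappa_y-\kappa_{y_1})+t(\kappa_{y_2}-\kappa_{y_1}).$$

Here $\|z\|\le\Delta+t$. Applying (5) with the cluster $w$ and $\theta=2t$ gives $\Delta+3t\ge2\Delta$, a contradiction. This proves the claim.

**Step 3: two tokens with small leakage.** Let $p\in G$ maximize $\|x_p\|$. By Step 2, some $q\in G$ has $\operatorname{dist}(x_q,\mathbb Rx_p)>2D$. We also have $\operatorname{dist}(x_p,\mathbb Rx_q)>D$. Indeed, for $|s|\ge1/2$,

$$\|x_p-sx_q\|=|s|\,\|x_q-x_p/s\|>D,$$

and for $|s|<1/2$,

$$\|x_p-sx_q\|\ge\|x_p\|-\tfrac12\|x_q\|\ge\tfrac12\|x_q\|>D .$$

By the Hahn–Banach theorem, there is a functional $\psi_p$ of dual norm less than $1/D$ with $\psi_p(x_p)=1$ and $\psi_p(x_q)=0$. There is likewise $\psi_q$ with the roles exchanged. Tokens outside $G$ have norm at most $1$, so both functionals are less than $1/D$ in absolute value on all of them.

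**Step 4: rank.** Doing this in every block selects $2^{k-1}\ge D+1$ tokens. Keep $D+1$ of them. The matrix $(\psi_y(x_{y'}))$ on these tokens has unit diagonal and off-diagonal entries less than $1/D$ in absolute value. It is strictly diagonally dominant, so it has rank $D+1$. But it factors through $\mathbb R^D$. This contradiction proves $d_k^\varepsilon(H_{k,b})\ge D$.

Taking $D=2^{k-1}-1$ and using Theorem 7 gives the final statement. ∎

### A.7 Proof of Proposition 9

Mix $\pi$ with the uniform distribution on $W$, with weight $\theta/2$ on the latter. At a cost of $\theta/2$ in total variation, we may then assume that $\pi(w)\ge\theta/(2k)$. The desired logit on $w$ is $a_w=\log(\pi(w)/|w|)$, and $|a_w|\le B:=\log(2kn/\theta)$.

Choose $\varepsilon>0$ so that changing logits by at most $2kB\varepsilon$ moves any softmax distribution by at most $\theta/4$. By Theorem 7, there is a $(k,\varepsilon)$-rich space $V$ containing the constants, with $\dim V\le2^{k-1}$. Fix steering functions $f_w\in V$ for every concept with at most $k$ values. Then $f=\sum_{w\in W}a_wf_w$ is within $kB\varepsilon$ of the desired logits on $\bigcup W$. It is bounded on $Y$, uniformly in $W$ and $\pi$.

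For $0<\eta<1/2$, take a $(k+1,\eta)$-rich space $V'$ of dimension at most $2^k$. For each $y\notin\bigcup W$, let $f'_y\in V'$ be a steering function for $\{y\}$ in the concept $W\cup\{\{y\}\}$. The function $q=\sum_y(f'_y)^2$ is at most $n\eta^2$ on $\bigcup W$ and at least $1/4$ elsewhere.

For small $\eta$, uniformly in $W$ and $\pi$, the logits $f-q/\eta$ are within $2kB\varepsilon$ of the desired ones on $\bigcup W$, and they put mass at most $\theta/4$ outside it. The total error is therefore at most $\theta$. These logits lie in the sum of $V$ and the span of products of two functions in $V'$. That space contains the constants, does not depend on $W$ or $\pi$, and has dimension at most

$$2^{k-1}+\binom{2^k+1}{2}\le4^k .\qquad∎$$
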